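\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\bar{\mathbf y}}
\newcommand{\XC}{\mathcal X}
\newcommand{\YC}{\mathcal Y}
\newcommand{\KC}{\mathcal K}
\newcommand{\proj}{\mathcal P}
\newcommand{\br}{\mathbb R}
\newcommand{\EE}{\mathbb E}

\title{\bf On Accelerating Only the Ascent Step of\\ Gradient Descent Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

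\begin{document}
\maketitle

\begin{abstract}
On smooth nonconvex-concave minimax problems, two-timescale gradient descent
ascent (GDA) finds an $\epsilon$-stationary point of the max function with
$O(\epsilon^{-6})$ gradients. The optimal complexity is $\Theta(\epsilon^{-3})$,
but the methods that attain it modify the update of the minimizing player. We ask
what is possible if that player keeps running projected gradient descent and only
the ascent step is redesigned. The answer is $\widetilde\Theta(\epsilon^{-7/2})$,
and $\widetilde\Theta(\kappa^{3/4}\epsilon^{-2})$ under strong concavity. The
upper bound is attained by a single-loop ascent rule with constant coefficients
that sees nothing but its own gradients. The lower bound holds on a polyhedral
domain, for the randomly drawn iterate that GDA returns. It applies to every
deterministic first-order ascent rule, with arbitrary inner loops and adaptive
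descent stepsizes up to the inverse smoothness constant.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{\x\in\XC}\ \max_{\y\in\YC}\ f(\x,\y),
\end{equation}
in which $f$ is smooth, concave in $\y$ and possibly nonconvex in $\x$. Both sets
are closed and convex, and $\YC$ is bounded. Lin, Jin and Jordan~\cite{LJJ} proved
that two-timescale GDA reaches an $\epsilon$-stationary point of
$\Phi=\max_{\y\in\YC}f(\cdot,\y)$ after $O(\epsilon^{-6})$ gradient evaluations,
and after $O(\kappa^2\epsilon^{-2})$ evaluations when $f(\x,\cdot)$ is strongly
concave with condition number $\kappa$. They compare GDA with GDmax and multistep
GDA. In all three methods the minimizing player does the same thing: it takes a
gradient step against the current $\y$. The methods differ only in how $\y$ is
produced. In their discussion, Lin et al.\ decline to claim that momentum in the
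update of $\y$ would give acceleration~\cite[Section~4.4]{LJJ}.

Faster methods took another route. The optimal complexity is now known to be
$\Theta(\epsilon^{-3})$~\cite{TJNO,LJJ2,PZL}, and a single loop
suffices~\cite{ZXS}. However, every published method we know that improves on
$\epsilon^{-5}$ changes the update of $\x$, by tying it to a proximal anchor. This
is inconvenient when $\x$ is trained by an existing optimizer and $\y$ is a set of
group weights or multipliers attached to it. It also leaves a basic question
unanswered: \textit{How fast can GDA become if only its ascent step is changed?}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Gradient complexity of stationarity of the Moreau envelope. The row marked
$^\circ$ follows from~\cite[Appendix~E]{LJJ} with Nesterov's method as the inner
solver. The first two rows assume $\XC=\br^m$.}\label{tab}
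\begin{tabular}{|l|c|c|c|}\hline
 & Strongly concave & Concave & Update of $\x$\\ \hline\hline
Two-timescale GDA~\cite{LJJ} & $O(\kappa^2\epsilon^{-2})$ & $O(\epsilon^{-6})$ & Gradient step\\ \hline
GDmax, accelerated inner loop$^\circ$ & $\widetilde O(\kappa^{3/2}\epsilon^{-2})$ & $O(\epsilon^{-5})$ & Gradient step\\ \hline
\textbf{This paper, upper bound} & $O(\kappa^{3/4}\epsilon^{-2})$ & $O(\epsilon^{-7/2})$ & Gradient step\\ \hline
\textbf{This paper, lower bound} & $\widetilde\Omega(\kappa^{3/4}\epsilon^{-2})$ & $\widetilde\Omega(\epsilon^{-7/2})$ & Gradient step\\ \hline\hline
Smoothed GDA~\cite{ZXSL,LZS} & -- & $O(\epsilon^{-4})$ & Anchored\\ \hline
Optimal methods~\cite{PZL,ZXS} & $O(\kappa^{1/2}\epsilon^{-2})$ & $O(\epsilon^{-3})$ & Anchored\\ \hline
\end{tabular}
\end{table}

\paragraph{Our results:} We determine the answer up to a logarithmic factor; see
Table~\ref{tab}. First, we give an ascent rule under which projected gradient
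descent with a constant stepsize needs $O(\kappa^{3/4}\epsilon^{-2})$ rounds in the
strongly concave setting and $O(\epsilon^{-7/2})$ rounds in the concave setting.
The rule uses one gradient and one projection per round and never observes $\x$.
It does not require $f(\cdot,\y)$ to be Lipschitz. Second, we prove that no
deterministic ascent rule improves these exponents, even if it observes everything,
runs inner loops and chooses the descent stepsizes. Thus the ascent step alone
recovers most of the gap between GDA and the optimal rate, but a polynomial factor
remains. Section~\ref{sec:disc} describes the scope of the lower bound.

\paragraph{Main techniques:} Momentum makes the maximizing player lag, and lag feeds
the oscillations of GDA. We cancel it with a dual anchor that is slow compared with
the momentum. The errors caused by the motion of $\x$ are then charged to the
decrease in $f$ that the same motion produces. For the lower bound, we construct a
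problem with a linear statistic of $\x$ that descent amplifies and that no ascent
rule can reduce. To stay near stationarity, the maximizing player must keep
discovering new coordinates at a rate proportional to the descent stepsize. A
nonlinear coupling limits the rate of discovery, and hence the stepsize.

\paragraph{Notation.} Norms are Euclidean or spectral, and $\proj_S$ is the
projection onto $S$. A function is $\ell$-smooth if its gradient is
$\ell$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants, and a
tilde over $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

\section{Related Work}
\paragraph{Methods with a plain descent step.} Besides GDA, this class contains
GDmax~\cite{JNJ} and multistep GDA~\cite{NSHLR}, whose inner loop is accelerated.
The central tool of~\cite{LJJ} is an analysis of gradient ascent on a slowly
changing concave function. Our Lemma~\ref{lem:ascent} is an accelerated counterpart
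that also uses the cause of the change. Lower bounds for particular update rules,
including GDA, appear in~\cite{MDLM}.

\paragraph{Momentum and anchors.} Chen, Ma and Zhou~\cite{CMZ} give momentum to both
players and obtain $O(\kappa^{11/6}\epsilon^{-2})$. Smoothed GDA~\cite{ZXSL} anchors
$\x$, and doubly smoothed GDA~\cite{ZZSBL} anchors both variables. Our rule combines
a moving dual anchor of that kind with the accelerated step of Auslander and
Teboulle~\cite{AT}. The analysis compares each iterate with earlier ones, a device
familiar from last-iterate bounds for stochastic gradient descent~\cite{SZ}.

\paragraph{Oracle lower bounds.} The bound $\Omega(\epsilon^{-3})$ is proved
in~\cite{PZL,WGY,ZXS}, and $\Omega(\sqrt\kappa\,\epsilon^{-2})$
in~\cite{LTZJ,ZYGKH}. These bounds allow $\x$ to be queried anywhere, so they do not
address our question. We use the zero-chain and resisting-oracle
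method~\cite{Nes,CDHS}, and a chain that alternates primal and dual coordinates as
in~\cite{OX,PZL}. Weighing an unstable growth rate against a rate of learning is
analogous to the data-rate theorems of control theory~\cite{TM}.

\section{Preliminaries}
\begin{assumption}\label{ass}
The sets $\XC\subseteq\br^m$ and $\YC\subseteq\br^n$ are closed and convex, and $\YC$
has diameter at most $D$. The function $f$ is $\ell$-smooth on $\XC\times\YC$, and
$f(\x,\cdot)$ is $\mu$-strongly concave for each $\x\in\XC$, where
$0\le\mu\le\ell$. The initial point satisfies $\Phi(\x_0)-\inf_\XC\Phi\le\Delta$.
\end{assumption}
For $\mu=0$ this is the class of~\cite{PZL}. We write $\kappa=\ell/\mu\in[1,\infty]$
and $\widehat\Delta_0=\Phi(\x_0)-f(\x_0,\y_0)$, and set $\Phi=+\infty$ outside $\XC$.
The function $\Phi$ is $\ell$-weakly convex. Following~\cite{DD,LJJ}, we measure
stationarity through the envelope
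\[
\Phi_{1/2\ell}(\x)=\min_{\bu}\ \Phi(\bu)+\ell\|\bu-\x\|^2 .
\]
We use three standard facts. The objective on the right is $\ell$-strongly convex.
Its minimizer $\mathrm{prox}(\x)$ is $2$-Lipschitz in $\x$. Finally,
\begin{equation}\label{eq:moreau}
\nabla\Phi_{1/2\ell}(\x)=2\ell(\x-\mathrm{prox}(\x))\in\partial\Phi(\mathrm{prox}(\x)).
\end{equation}
We use this measure in both settings, whereas~\cite{LJJ} uses the stronger measure
$\|\nabla\Phi\|$ when $\mu>0$.

\begin{definition}\label{def:scheme}
A \emph{descent scheme} runs in rounds $t=0,\dots,T-1$. In round $t$ it chooses
$\y_t\in\YC$, observes $f(\x_t,\y_t)$ and $\nabla f(\x_t,\y_t)$, chooses
$\eta_t\in[0,1/\ell]$, and sets
\[
\x_{t+1}=\proj_\XC\big(\x_t-\eta_t\nabla_\x f(\x_t,\y_t)\big).
\]
Its choices are arbitrary deterministic functions of $\XC$, $\YC$, $\x_0$, the
parameters and its observations. It \emph{reaches accuracy $\epsilon$} if
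$\sum_t\eta_t>0$ and
\[
\textstyle\sum_{t<T}\eta_t\|\nabla\Phi_{1/2\ell}(\x_t)\|^2\le\epsilon^2\sum_{t<T}\eta_t .
\]
\end{definition}
Rounds with $\eta_t=0$ are inner iterations. The definition therefore covers
simultaneous and alternating GDA, multistep GDA, and GDmax with any deterministic
first-order inner solver. When all nonzero stepsizes are equal, the criterion says
that a uniformly drawn outer iterate is $\epsilon$-stationary in mean square. This
is the form of guarantee proved in~\cite{LJJ}.

\section{Main Results}
Algorithm~\ref{alg} is a descent scheme with a constant stepsize. The pair
$(\by_t,\w_t)$ runs accelerated ascent on
$f(\x_t,\cdot)-\ell\theta^2\|\cdot-\z_t\|^2$, while the anchor $\z_t$ follows $\w_t$.
We have not optimized the numerical constants.

\begin{algorithm}[t]
\caption{Gradient Descent with Anchored Accelerated Ascent}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $(\x_0,\y_0)\in\XC\times\YC$, $\ell$ and $\kappa$.
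\STATE Set $\theta=\kappa^{-1/4}/4$, $\alpha=\theta/100$, $\eta=\theta^3/(2000\ell)$ and $\by_0=\w_0=\z_0=\y_0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE $\y_t\leftarrow(1-\theta)\by_t+\theta\w_t$,
\STATE $\x_{t+1}\leftarrow\proj_\XC(\x_t-\eta\nabla_\x f(\x_t,\y_t))$,
\STATE $\w_{t+1}\leftarrow\proj_\YC\big((1-\theta)\w_t+\theta\z_t+\frac{1}{2\ell\theta}\nabla_\y f(\x_t,\y_t)\big)$,
\STATE $\by_{t+1}\leftarrow(1-\theta)\by_t+\theta\w_{t+1}$, \quad $\z_{t+1}\leftarrow(1-\alpha)\z_t+\alpha\w_t$.
\ENDFOR
\STATE \textbf{Return:} a uniform sample from $\x_0,\dots,\x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Nonconvex-strongly-concave problems}
\begin{theorem}\label{thm:sc}
Under Assumption~\ref{ass} with $\mu>0$, Algorithm~\ref{alg} satisfies, for every $T$,
\[
\sum_{t<T}\|\nabla\Phi_{1/2\ell}(\x_t)\|^2\le
C\big(\kappa^{3/4}\ell\Delta+\kappa^{1/4}\ell\widehat\Delta_0+\kappa^{-1/4}\ell^2D^2\big).
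\]
In particular, it reaches accuracy $\epsilon$ once $T$ is at least the right-hand
side divided by $\epsilon^2$.
\end{theorem}

\subsection{Nonconvex-concave problems}
The maximizing player can regularize its own objective without affecting
$\nabla_\x f$.
\begin{theorem}\label{thm:c}
Let Assumption~\ref{ass} hold with $\mu=0$, and let
$\epsilon\le\min\{\ell D,\sqrt{\ell\Delta}\}$. Run Algorithm~\ref{alg} with
$\kappa=8\ell^2D^2/\epsilon^2$ on $f(\x,\y)-\frac{\ell}{2\kappa}\|\y-\y_0\|^2$. This
is a descent scheme for $f$, and the number of rounds it needs to reach accuracy
$\epsilon$ for $f$ is
\[
O\left(\frac{\ell^{5/2}D^{3/2}\Delta}{\epsilon^{7/2}}
+\frac{\ell^{3/2}D^{1/2}\widehat\Delta_0}{\epsilon^{5/2}}\right).
\]
\end{theorem}

\subsection{A lower bound for every ascent rule}
\begin{theorem}\label{thm:lb}
Let $K=\min\{\kappa,\ell^2D^2/\epsilon^2\}$, and suppose that $K\ge C$ and
$\ell\Delta/\epsilon^2\ge C\log K$. If a descent scheme reaches accuracy $\epsilon$
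in $T$ rounds on every problem that satisfies Assumption~\ref{ass}, in every
dimension, then
\[
T\ \ge\ c\,\frac{\ell\Delta}{\epsilon^2}\cdot
\frac{K^{3/4}}{\log^{3/2}(K\ell\Delta/\epsilon^2)} .
\]
\end{theorem}
\begin{remark}
In the hard instances $\YC$ is a ball centered at the origin, with squared diameter
$O(K\epsilon^2/\ell^2)$, and $\widehat\Delta_0=O(\epsilon^2/\ell)$ for $\y_0=0$. On
such problems the first terms in Theorems~\ref{thm:sc} and~\ref{thm:c} dominate.
These terms are therefore optimal among descent schemes in all of $\ell$, $\kappa$,
$D$, $\Delta$ and $\epsilon$, up to the logarithm.
\end{remark}

\subsection{Discussions}\label{sec:disc}
Unrestricted first-order methods solve the same class with
$O(\ell^2D\Delta\epsilon^{-3})$ queries~\cite[Theorem~3.3]{PZL}. The price of keeping
the descent step is thus a factor $\widetilde\Theta(\sqrt{\ell D/\epsilon})$.

The upper bounds hold for every $\XC$, including the case $\XC=\br^m$ of~\cite{LJJ}.
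The lower bound has two limitations beyond determinism. First, it concerns a typical
iterate, and it does not exclude a scheme that makes rare visits to stationary
points. Second, it uses a polyhedral $\XC$, and our construction needs the boundary.
On $\br^m$, the gap
$J(\x)=f(\x,\frac{\y+\y'}2)-\frac12f(\x,\y)-\frac12f(\x,\y')$ is nonnegative and
$2\ell$-smooth, so $\|\nabla J\|^2\le4\ell J$. This limits how nonlinear
$\nabla_\x f$ can be in $\y$. We do not know whether an ascent rule can exploit this
inequality to improve on the exponent $7/2$ when $\XC=\br^m$.

\section{Overview of Proofs}
We take $\ell=1$ in this informal section.

\subsection{Upper bounds}
Lemma~\ref{lem:descent} shows that descent with stepsize $\eta$ converges at its
usual rate $\Delta/(\eta T)$ if the maximizing player has small regret when the past
is discounted at rate $4\eta$. There is no need for $\y_t$ to approximate a best
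response.

Momentum $1-\theta$ gives an effective ascent stepsize of order $1/\theta$, so the
maximizing player forgets at rate $\mu/\theta$. This requires
$\eta\lesssim\mu/\theta$. On the other hand, a step of length $\nu$ in $\x$ adds
$\nu^2/\theta^4$ to the regret. The same step lowers $f$ by about $\nu^2/\eta$, and
the slow anchor lets us spend $1/\theta$ times this decrease. This requires
$\eta\lesssim\theta^3$. The two conditions meet at $\theta\approx\mu^{1/4}$ and
$\eta\approx\mu^{3/4}$.

\subsection{Lower bound}
Let $R\approx\sqrt K$. The coordinates of $\x$ lie on a path, and one block of $\y$
acts on each edge. A concave term in $\x$ makes $\x$ grow at rate $\eta$ whenever it
is nearly stationary. The maximizing player can only move mass along the path, where
it shrinks by a factor $1-\Theta(1/R)$ per edge. It must therefore open about $\eta R$
new edges per round.

Each block hides a zero-chain of length $k$. Until the chain has been explored, an
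edge whose input is below its threshold $r$ transmits a force of only $O(k^2r)$. The
thresholds halve along a group of $L=\widetilde O(1)$ edges. Crossing a group then
takes either $k$ rounds or a total stepsize of order $1/k^2$, so that
$\eta R\lesssim L(1/k+\eta k^2)$. The choice $k^2\approx R/L$ gives
$\eta\lesssim(L/R)^{3/2}$. An unrestricted method escapes this bound because it can
set $\x$ above the thresholds at once.

\section{Conclusion}
Redesigning the ascent step of GDA gives the rates $O(\kappa^{3/4}\epsilon^{-2})$ and
$O(\epsilon^{-7/2})$, and no descent scheme improves the exponents over general
convex domains. It remains to decide whether the lower bound extends to
unconstrained $\x$, to randomized ascent rules, and to the best iterate.

\appendix
\section{Proof of Theorems~\ref{thm:sc} and~\ref{thm:c}}
Dividing $f$ by $\ell$ does not change the iterates, so we take $\ell=1$. We use only
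the following properties, which also hold for the regularized function in
Theorem~\ref{thm:c}:
\begin{itemize}
\item $f(\cdot,\y)$ is $1$-smooth and $\nabla_\y f(\cdot,\y)$ is $1$-Lipschitz;
\item $f(\x,\cdot)$ is $\frac54$-smooth and $\mu$-strongly concave, where $\mu=256\theta^4\le1$.
\end{itemize}
Write $\nu_t=\|\x_{t+1}-\x_t\|$ and $\beta=4\eta$. Smoothness and the projection
inequality give, for all $\bu\in\XC$,
\begin{equation}\label{eq:pg}
f(\x_{t+1},\y_t)\le f(\bu,\y_t)+\tfrac12\|\x_t-\bu\|^2
+\tfrac1{2\eta}\big(\|\x_t-\bu\|^2-\|\x_{t+1}-\bu\|^2-(1-\eta)\nu_t^2\big).
\end{equation}

\subsection{Proof of Technical Lemmas}
\begin{lemma}\label{lem:descent}
Suppose that there are functions $V_t:\YC\to[0,\infty)$, real numbers $b_t$ and a
number $B$ such that, for all $t,T\ge0$ and $\bv\in\YC$,
\begin{equation}\label{eq:regret}
f(\x_t,\bv)-f(\x_{t+1},\y_t)\le(1-\beta)V_t(\bv)-V_{t+1}(\bv)+b_t,
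\qquad \sup V_0+\sum_{t<T}b_t\le B .
\end{equation}
Then $\sum_{t<T}\|\nabla\Phi_{1/2}(\x_t)\|^2\le C(\Delta/\eta+B)$ for all $T$.
\end{lemma}
\begin{proof}
Define probability measures $\pi_t$ and numbers $m_t,d_t$ by $\pi_0=\delta_{\x_0}$,
$m_0=\Phi(\x_0)$, $d_0=\beta\sup V_0$ and
\[
\pi_{t+1}=(1-\beta)\pi_t+\beta\delta_{\x_t},\quad
m_{t+1}=(1-\beta)m_t+\beta f(\x_{t+1},\y_t),\quad
d_{t+1}=(1-\beta)d_t+\beta b_t .
\]
Let $\EE_t$ denote expectation over $X\sim\pi_t$. Put $\mathbf a_t=\EE_tX$ and
$S_t=\EE_t\|X-\x_t\|^2$, and note that
$S_t=\EE_t\|X-\mathbf a_t\|^2+\|\mathbf a_t-\x_t\|^2$.

Induction with~\eqref{eq:regret} gives $\EE_tf(X,\bv)+\beta V_t(\bv)\le m_t+d_t$.
Since $V_t\ge0$ and $f(\cdot,\bv)$ is $1$-weakly convex,
\begin{equation}\label{eq:disc}
\Phi(\mathbf a_t)-\tfrac12S_t\le\max_{\bv\in\YC}\EE_tf(X,\bv)\le m_t+d_t .
\end{equation}
For $\Sigma_T=\sum_{t<T}d_t$, the recursion for $d_t$ gives
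$\Sigma_T+d_T/\beta\le B$. Hence $\Sigma_{T+1}\le(1-\beta)\Sigma_T+\beta B$, and so
$\Sigma_T\le B$ as well.

\emph{Bounding $S_t$.} Average~\eqref{eq:pg} over $\bu\sim\pi_t$. Because
$S_{t+1}=(1-\beta)\EE_t\|X-\x_{t+1}\|^2+\beta\nu_t^2$, we have
$\EE_t\|X-\x_{t+1}\|^2+(1-\eta)\nu_t^2\ge(1+\beta)S_{t+1}$. Together
with~\eqref{eq:disc}, this yields
\[
\frac{m_{t+1}-m_t}{\beta}=f(\x_{t+1},\y_t)-m_t
\le d_t+\Big(\frac1{2\eta}+\frac12\Big)S_t-\Big(\frac1{2\eta}+2\Big)S_{t+1}.
\]
Sum over $t<T$. We have $S_0=0$, and $m_0-m_T\le\Delta+d_T+S_T/2$
by~\eqref{eq:disc}. Since $1/(2\beta)\le1/(2\eta)$, the terms in $S_T$ can be
dropped, and
\begin{equation}\label{eq:S}
\sum_{t<T}S_t\le\Delta/\beta+B .
\end{equation}

\emph{Stationarity.} For $\bu\in\XC$, let $Q_t=\EE_t\|X-\bu\|^2$. Induction
with~\eqref{eq:pg} and $f(\bu,\y_t)\le\Phi(\bu)$ gives
\[
m_t\le\Phi(\bu)+(1-\beta)^t\Delta+\tfrac12Q_t+2\big(Q_t-\|\x_t-\bu\|^2\big).
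\]
Take $\bu=\mathrm{prox}(\mathbf a_t)$ and $\rho=\|\mathbf a_t-\bu\|$. Then
$Q_t\le S_t+\rho^2$ and $Q_t-\|\x_t-\bu\|^2\le S_t+2\rho\sqrt{S_t}$. Strong convexity
gives $\Phi(\mathbf a_t)\ge\Phi(\bu)+\frac32\rho^2$. By~\eqref{eq:disc},
\[
\rho^2\le d_t+(1-\beta)^t\Delta+3S_t+4\rho\sqrt{S_t},
\quad\text{so}\quad
\rho^2\le2d_t+2(1-\beta)^t\Delta+22S_t .
\]
By~\eqref{eq:moreau}, $\nabla\Phi_{1/2}$ is $6$-Lipschitz, so
$\|\nabla\Phi_{1/2}(\x_t)\|\le2\rho+6\sqrt{S_t}$. Square, sum over $t$, and
apply~\eqref{eq:S} and $\Sigma_T\le B$.
\end{proof}

\begin{lemma}\label{lem:ascent}
Algorithm~\ref{alg} satisfies~\eqref{eq:regret} with
$B=(\Delta+33\widehat\Delta_0)/\theta+102\,\theta D^2$.
\end{lemma}
\begin{proof}
Let $h_t=-f(\x_t,\cdot)$ and $F_t=h_t+\theta^2\|\cdot-\z_t\|^2$. Let $\y_t^\star$
minimize $F_t$ over $\YC$, with value $F_t^\star$. Define
\begin{align*}
G_t&=F_t(\by_t)-F_t^\star, & G_t^+&=F_t(\by_{t+1})-F_t^\star, &
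E_t&=G_t+\theta^2\|\w_t-\y_t^\star\|^2,\\
Z_t&=\theta^2\|\w_t-\z_t\|^2, & P_t&=h_{t+1}(\y_t)-h_t(\y_t), &
n_t&=\nu_t/\theta^2+\sqrt{Z_t}/50 .
\end{align*}
Strong convexity gives $G_t\ge\theta^2\|\by_t-\y_t^\star\|^2$. Therefore
\begin{equation}\label{eq:near}
\theta\|\y_t-\y_t^\star\|\le\sqrt{E_t},\qquad
\theta\|\y_t-\w_t\|\le\theta\|\by_t-\w_t\|\le\sqrt{2E_t}.
\end{equation}
Taking $\bu=\x_t$ in~\eqref{eq:pg} gives $P_t\ge\nu_t^2/(2\eta)$, and hence
\begin{equation}\label{eq:n}
n_t^2\le\frac{P_t}{500\,\theta}+\frac{Z_t}{1250}.
\end{equation}

\emph{Step 1: one accelerated step.} The point $\w_{t+1}$ minimizes over $\YC$ the
$2\theta$-strongly convex function
\[
\omega(\w)=h_t(\y_t)+\langle\nabla h_t(\y_t),\w-\y_t\rangle
+\theta^2\|\w-\z_t\|^2+\theta(1-\theta)\|\w-\w_t\|^2 .
\]
We have $\by_{t+1}-\y_t=\theta(\w_{t+1}-\w_t)$ and $\frac58\le1-\theta$. Smoothness and
convexity thus give $F_t(\by_{t+1})\le(1-\theta)F_t(\by_t)+\theta\omega(\w_{t+1})$.
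Now use $\omega(\w_{t+1})\le\omega(\bv)-\theta\|\bv-\w_{t+1}\|^2$ and the strong
convexity of $h_t$. For all $\bv\in\YC$,
\begin{equation}\label{eq:agd}
G_t^++\theta^2\|\bv-\w_{t+1}\|^2\le(1-\theta)\big(G_t+\theta^2\|\bv-\w_t\|^2\big)
+\theta\big(F_t(\bv)-F_t^\star-\tfrac\mu2\|\bv-\y_t\|^2\big).
\end{equation}
For $\bv=\y_t^\star$ the right-hand side is at most $(1-\theta)E_t$.

\emph{Step 2: the change of objective.} The function $F_{t+1}-F_t$ is
$\theta^2n_t$-Lipschitz on $\YC$. Hence $\|\y^\star_{t+1}-\y^\star_t\|\le n_t/2$, and
\[
G_{t+1}-G_t^+\le(F_{t+1}-F_t)(\by_{t+1})-(F_{t+1}-F_t)(\y^\star_{t+1})
\le\theta n_t\sqrt{G_{t+1}} .
\]
It follows that $\sqrt{G_{t+1}}\le\sqrt{G_t^+}+\theta n_t$ and
$\sqrt{E_{t+1}}\le\sqrt{(1-\theta)E_t}+2\theta n_t$. Squaring these inequalities and
using $G_t^+\le E_t$, we get
\begin{equation}\label{eq:track}
\frac{G_{t+1}-G_t^+}{\theta}\le E_t+2n_t^2,\qquad
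E_t\le\frac2\theta(E_t-E_{t+1})+20n_t^2 .
\end{equation}

\emph{Step 3: regret at the played point.} The reflection $2\by_t-\y_t$ lies in $\YC$.
It equals $\y_0$ for $t=0$ and $\theta\by_t+(1-\theta)\by_{t-1}$ otherwise. As $F_t$ is
$\frac32$-smooth,
\[
F_t(\y_t)+F_t(2\by_t-\y_t)\le2F_t(\by_t)+\tfrac32\theta^2\|\w_t-\by_t\|^2 .
\]
By~\eqref{eq:near}, this gives $h_t(\y_t)\le F_t(\y_t)\le F_t^\star+5E_t$. The anchor
update satisfies the identity
\[
\theta^2\big(\|\bv-\z_t\|^2-\|\bv-\w_t\|^2\big)
=100\,\theta\big(\|\bv-\z_t\|^2-\|\bv-\z_{t+1}\|^2\big)-(1-\alpha)Z_t .
\]
Set $U_t=G_t/\theta+\theta\|\bv-\w_t\|^2+100\,\theta\|\bv-\z_t\|^2$.
Divide~\eqref{eq:agd} by $\theta$, and insert these two facts and the first part
of~\eqref{eq:track}. The result is
\begin{equation}\label{eq:I}
h_t(\y_t)-h_t(\bv)\le U_t-U_{t+1}+6E_t+2n_t^2-(1-\alpha)Z_t-\tfrac\mu2\|\bv-\y_t\|^2 .
\end{equation}

\emph{Step 4: the decrease produced by $\x$.} Let
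$b_t=(F^\star_{t+1}-F^\star_t)/\theta$. Then
\begin{align*}
\theta b_t&\ge(F_{t+1}-F_t)(\y^\star_{t+1})
\ge(F_{t+1}-F_t)(\y_t)-\theta^2n_t\|\y_t-\y^\star_{t+1}\|\\
&\ge P_t-2\alpha\big(\sqrt{2E_t}+\sqrt{Z_t}\big)\sqrt{Z_t}
-\theta n_t\big(\sqrt{E_t}+\theta n_t/2\big),
\end{align*}
where the last step uses~\eqref{eq:near}. By Young's inequality,
\begin{equation}\label{eq:II}
P_t/\theta\le b_t+E_t+n_t^2+Z_t/25 .
\end{equation}

\emph{Step 5: combination.} Let $V_t(\bv)=U_t+16E_t/\theta\ge0$. Add~\eqref{eq:I},
\eqref{eq:II} and eight times the second part of~\eqref{eq:track}. The total
coefficient of $n_t^2$ is $163$. By~\eqref{eq:n},
$163n_t^2\le P_t/(2\theta)+Z_t/4$. Since $P_t/(2\theta)\ge P_t$, we obtain
\[
h_{t+1}(\y_t)-h_t(\bv)\le V_t(\bv)-V_{t+1}(\bv)+b_t
-\big(E_t+\tfrac12Z_t+\tfrac\mu2\|\bv-\y_t\|^2\big).
\]
By~\eqref{eq:near},
$\theta V_t(\bv)\le17E_t+303\big(\theta^2\|\bv-\y_t\|^2+2E_t+Z_t\big)$. As
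$\beta=\theta^3/500$, $\theta\le\frac14$ and $\mu=256\theta^4$, the last bracket in the
display is at least $\beta V_t(\bv)$. This proves the first inequality
in~\eqref{eq:regret}.

For the second, $-\Phi(\x_t)\le F_t^\star\le-\Phi(\x_t)+\theta^2D^2$ gives
$\sum_{t<T}b_t\le\Delta/\theta+\theta D^2$. Also $G_0\le\widehat\Delta_0$ and
$E_0\le2G_0$, so $V_0\le33\widehat\Delta_0/\theta+101\,\theta D^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}
The two lemmas bound the sum by
$C(\Delta/\theta^3+\widehat\Delta_0/\theta+\theta D^2)$. Substitute
$\theta=\kappa^{-1/4}/4$ and restore $\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:c}}
Let $\widetilde\Phi$ be the max function of the regularized problem. On $\XC$ we have
$0\le\Phi-\widetilde\Phi\le\epsilon^2/16$. Its initial gap is therefore at most
$2\Delta$, and its value of $\widehat\Delta_0$ is no larger than that of $f$. Let $\bu$
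and $\tilde\bu$ be the proximal points of $\x$ for $\Phi$ and $\widetilde\Phi$. Adding
the two strong convexity inequalities gives $\|\bu-\tilde\bu\|^2\le\epsilon^2/16$, so
\[
\|\nabla\Phi_{1/2}(\x)\|^2\le2\|\nabla\widetilde\Phi_{1/2}(\x)\|^2+\epsilon^2/2 .
\]
By the two lemmas,
$O((\kappa^{3/4}\Delta+\kappa^{1/4}\widehat\Delta_0+\kappa^{-1/4}D^2)/\epsilon^2)$
rounds suffice. Finally,
$\kappa^{-1/4}D^2=\kappa^{3/4}\epsilon^2/8\le\kappa^{3/4}\Delta$. \qed

\section{Proof of Theorem~\ref{thm:lb}}
The auxiliary notation of Appendix~A is not used here.

\subsection{A Coupling That Limits the Force}
\begin{lemma}\label{lem:valve}
There is an absolute constant $C_0\ge3$ with the following property. For every
integer $k\ge1$ and every $r>0$, there are a function $g(s,\y)$ of $s\ge0$ and
$\y=(y_0,\dots,y_k)\in\br^{k+1}$, and a vector $\bu$ with $\|\bu\|^2\le3$, such that:
\begin{enumerate}
\item[(a)] $g$ is $C_0$-smooth, convex in $s$ and concave in $\y$, with $g(0,0)=0$ and $\nabla g(0,0)=0$;
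\item[(b)] $g(s,a\bu)\ge sa$ for all $a\ge0$;
\item[(c)] if $s\le r$ and $y_k=0$, then $|\partial_sg|\le C_0k^2r$;
\item[(d)] if $s\le r$ and $y_j=\dots=y_k=0$ for some $j<k$, then $\partial g/\partial y_i=0$ for all $i>j$.
\end{enumerate}
\end{lemma}
We call $g$ a \emph{valve} with threshold $r$.
\begin{proof}
It suffices to treat $r=1$ and then take $r^2g(s/r,\y/r)$. Write $p=y_0$ and $q=y_k$.
Let $u_0=u_k=1$, and $u_j=k^{-1/2}$ for $0<j<k$.

\emph{A chain that is flat along a ray.} Define $W\y=(p,\xi)$, where
$\xi_j=\sqrt k\,(y_j/u_j-y_{j-1}/u_{j-1})$ for $1\le j\le k$. By Cauchy--Schwarz,
$|y_j/u_j-p|\le\|\xi\|$ for all $j$. Hence
\[
\|\y\|\le\sqrt3\,(|p|+\|\xi\|)\le\sqrt6\,\|W\y\|,\qquad
q\ge p-\|\xi\|,\qquad \|W\|^2\le5k^2 .
\]
Let $H(\y)=(\|W\y\|-p)^2/(2k^2)$, so that $H(a\bu)=0$ for $a\ge0$. For $\y\ne0$, put
$\mathbf n=W\y/\|W\y\|$, and let $\gamma=p/\|W\y\|$ be its first entry. Then
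\[
\nabla^2H=k^{-2}\,W^\top\big[(\mathbf n-\mathbf e_0)(\mathbf n-\mathbf e_0)^\top
+(1-\gamma)(I-\mathbf n\mathbf n^\top)\big]W .
\]
So $H$ is convex and $30$-smooth.

Suppose that $\y\ne0$ and $q\le\|\y\|/4$. The inequalities above give $p\le3\|\xi\|$,
so $\langle\mathbf n-\mathbf e_0,\mathbf n\rangle=1-\gamma\ge\frac1{20}$. The second
term in the bracket then controls the component of a vector orthogonal to
$\mathbf n$, and the two terms together control its component along $\mathbf n$. Thus
\begin{equation}\label{eq:Hsc}
\nabla^2H(\y)\succeq ck^{-2}I\qquad\text{if }\y\ne0\text{ and }q\le\|\y\|/4 .
\end{equation}

\emph{Definition of $g$.} Fix a smooth nondecreasing function $\varsigma$ that equals
$0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let $\Lambda(t)=\int_0^t\varsigma$.
Fix a smooth convex even function $\hbar$ with $\hbar(t)=t^2/2$ on $[-1,1]$,
$|\hbar'|\le2$ and $\hbar''\le1$. Let $Q=C_1k^2$, where $C_1\ge1$ is chosen below, and
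set
\begin{align*}
\psi(s,d)&=(Q+s)\,\Lambda\Big(\frac d{Q+s}\Big), &
\varphi(s,d)&=s\,\varsigma\Big(\frac d{Q+s}\Big)=s\,\partial_d\psi,\\
\chi(\y)&=\varsigma\Big(\frac{2\|\y\|}Q\Big)\Big(1-\varsigma\Big(\frac{8q}{\|\y\|}\Big)\Big), &
\Theta(s,\y)&=\chi(\y)\,\hbar\big(q+\varphi(s,p)\big),
\end{align*}
with $\chi(0)=0$. Define
\[
g(s,\y)=\tfrac12(s+p)_+^2-\tfrac12p^2-s\,\psi(s,p-q)-\Theta(s,\y)-H(\y)+C_2s^2 .
\]
The term $s\psi$ caps the force, and $\Theta$ hides the dependence of the cap on $q$.

\emph{Proof of (a).} The function $\psi$ is convex in $d$. Both $\psi$ and $\varphi$
have gradients bounded by $C$ and Hessians bounded by $C/(Q+s)$. Hence $s\psi$ is
$C$-smooth, and it is convex in $d$ because $s\ge0$.

The cutoff $\chi$ is supported on $\{\|\y\|\ge Q/2,\ q\le\|\y\|/4\}$ and satisfies
$\|\nabla^i\chi\|\le C\|\y\|^{-i}$ for $i=1,2$. Let $J=\hbar(q+\varphi(s,p))$. If
$\varphi(s,p)\ne0$ then $\varphi\le s<p$, so $0\le J\le4\|\y\|$. Moreover,
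$\|\nabla J\|\le C$ and $-(C/Q)I\preceq\nabla^2J\preceq CI$. The product rule gives
\[
-(C/Q)I\preceq\nabla^2\Theta\preceq CI ,
\]
with $C$ independent of $Q$, and $\nabla^2\Theta$ vanishes off the support of $\chi$.
By~\eqref{eq:Hsc}, $H+\Theta$ is convex in $\y$ when $C_1$ is a large absolute
constant. The first two terms of $g$ are together concave in $p$. So $g$ is concave
in $\y$ and $C$-smooth, and a large absolute constant $C_2$ makes it convex in $s$.
The values at the origin are immediate.

\emph{Proof of (b).} At $\y=a\bu$ we have $p=q=a$ and $\psi=\chi=H=0$.

\emph{Proof of (c).} For $q=0$,
\[
\partial_sg=(s+p)_+-\psi(s,p)-s\,\partial_s\psi
-\chi\,\hbar'(\varphi)\,\partial_s\varphi+2C_2s .
\]
Since $0\le p_+-\psi(s,p)\le2(Q+s)$ and $s\le1$, this is $O(Q)$.

\emph{Proof of (d).} The matrix $W^\top W$ is tridiagonal, so $\nabla H(\y)$ is
supported on $\{0,\dots,j\}$. At $q=0$ the vector $\nabla\chi$ is a multiple of $\y$.
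All other terms contribute only to the coordinates $p$ and $q$. Their contribution to
$q$ is $\varphi-\chi\,\hbar'(\varphi)=(1-\chi)\varphi$, because
$0\le\varphi\le s\le1$. If $\varphi\ne0$, then $\|\y\|\ge p>Q$ and so $\chi=1$. This
contribution is therefore zero.
\end{proof}

A \emph{gate} with threshold $r$ is the function
$g(s,p)=\frac12(s+p-r)_+^2-\frac12p^2$ with scalar $p$. It satisfies (a), and
$g(s,a)\ge(s-r)a$ for $a\ge0$. Its gradient vanishes when $p=0$ and $s\le r$.

\subsection{The Hard Instance}
Let $\ell_0=4C_0+1$. Given $R\ge1$, $\Delta'\ge2\ell_0+1$ and $T\ge1$, set
\begin{gather*}
N=T+2,\qquad r_j=2^{-j}\cdot4\ell_0RT,\qquad
L=\big\lceil\log_2(r_0R\sqrt N)\big\rceil,\\
\lambda=1-\frac6R,\qquad k=\Big\lfloor\sqrt{R/(768C_0L)}\Big\rfloor .
\end{gather*}
Until Section~\ref{sec:final} we assume $R\ge768C_0L$. Then $k\ge1$ and
$\lambda^L\ge\frac12$.

For $\x\in\br^N$, let $s_i=x_i-\lambda x_{i+1}$, where $x_{N+1}=0$. Let $\KC$ be the
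cone on which all $s_i\ge0$. Equivalently, $\lambda^ix_i$ is nonincreasing and
nonnegative. On $\KC$ we have $0\le s_i\le x_i$.

Write each $i\le N$ as $i=m+j$, where $L$ divides $m$ and $1\le j\le L$. Let $g_i$ be a
valve with threshold $r_j$ if $j<L$, and a gate with threshold $r_L$ if $j=L$. The
minimizing variable is $(\x,\zeta)\in\XC=\KC\times[0,\Delta']$, and it starts at
$(\mathbf e_1/R,0)$. The set $\YC$ is the ball of radius $R$ in dimension $N(k+1)+T$.
The objective is
\[
f(\x,\zeta,\y)=\sum_{i=1}^Ng_i(s_i,\y^{(i)})-\frac{\|\y\|^2}{2R^2}
-\sqrt{1+\|\x\|^2}-\zeta,\qquad (\y^{(1)},\dots,\y^{(N)})=U^\top\y ,
\]
where $U$ has orthonormal columns. This function is $\ell_0$-smooth, and it is
$R^{-2}$-strongly concave in $\y$.

We choose $U$ by the resisting-oracle construction of~\cite{CDHS}. Call a coordinate
of $U^\top\y$ \emph{revealed} once $\sum_ig_i$ has had a nonzero partial derivative in
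it. Each query is answered with all unrevealed coordinates set to zero. When a
coordinate is revealed, or at the end of the run, its column is chosen orthogonal to
all queries so far and to all columns already chosen. The dimension permits this, and
all answers are consistent with the final $U$. Thus \emph{each query vanishes on all
coordinates that were not revealed in earlier rounds}.

\subsection{Proof of Technical Lemmas}
\begin{lemma}\label{lem:stat}
The initial gap is at most $2\Delta'$, and $\widehat\Delta_0\le2\ell_0$ for $\y_0=0$.
If $(\x,\zeta)\in\XC$ and $\|\nabla\Phi_{1/2\ell_0}(\x,\zeta)\|<1$, then
$\|\x\|\le\frac32$ and $\zeta\ge\Delta'-\frac12$.
\end{lemma}
\begin{proof}
Write $\Phi=\Gamma(\x)-\sqrt{1+\|\x\|^2}-\zeta$. By (a), $\Gamma$ is convex on $\KC$,
$\Gamma(0)=0$ and $\Gamma(\mathbf e_1/R)\le2\ell_0$. As $g_i(s,0)\ge0$, this also bounds
$\widehat\Delta_0$. For $\x\ne0$, apply (b) and its analogue for gates with
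$a_i=Rs_i/(2\|\mathbf s\|)$. Since $\|\mathbf s\|\ge(1-\lambda)\|\x\|$ and
$r_LR\sqrt N\le1$,
\[
\Gamma(\x)\ge\tfrac R2\|\mathbf s\|-\tfrac12r_LR\sqrt N-\tfrac38\ge3\|\x\|-1 .
\]
Hence $\Phi\ge-2-\Delta'$, which gives the bound on the gap.

By convexity, every subgradient of $\Gamma$ relative to $\KC$ at a point of norm at
least $1$ has norm at least $2$. So every subgradient of $\Phi$ at
$(\hat\x,\hat\zeta)$ has norm at least $1$, unless $\|\hat\x\|<1$ and
$\hat\zeta=\Delta'$. The last claim now follows from~\eqref{eq:moreau}.
\end{proof}

Let $M(\x)=\sum_i\lambda^{-i}x_i$.
\begin{lemma}\label{lem:proj}
If $\x=\proj_\KC(\bv)$, then $M(\x)\ge M(\bv)$, and
$\lambda^ix_i\le\max\{0,\max_{j\ge i}\lambda^jv_j\}$ for every $i$.
\end{lemma}
\begin{proof}
The vector $(\lambda^{-i})_i$ belongs to the cone $\KC$, so its inner product with
$\x-\bv$ is nonnegative. If the second claim failed at $i$, we could truncate
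$\lambda^jx_j$ at the stated bound for all $j\ge i$. This would give a point of $\KC$
that is closer to $\bv$.
\end{proof}

Let $F_{t,i}$ be the value of $\partial_sg_i$ in round $t$, and put $F_{t,0}=0$. Then
$\x_{t+1}=\proj_\KC(\bv_t)$, where
\begin{equation}\label{eq:dyn}
v_{t,i}=(1+\eta_t\rho_t)x_{t,i}+\eta_t(\lambda F_{t,i-1}-F_{t,i}),\qquad
\rho_t=(1+\|\x_t\|^2)^{-1/2}.
\end{equation}
Let $n_t$ be the largest index in the support of any of $\x_0,\dots,\x_t$. By (a) and
induction, every block $i>n_t$ is still unrevealed after round $t$, and $F_{t,i}=0$.
Lemma~\ref{lem:proj} then gives $n_{t+1}\le n_t+1$. In particular, $n_T<N$ and
$F_{t,N}=0$ throughout. All forces therefore cancel in $M(\bv_t)$, and
\begin{equation}\label{eq:mass}
M(\x_{t+1})\ge(1+\eta_t\rho_t)M(\x_t).
\end{equation}

We also need crude size bounds. For fixed $\y$, the sum $\sum_ig_i$ is convex and
$\ell_0$-smooth in $\x$, so a gradient step on it is nonexpansive. Its gradient at
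$\x=0$ has norm at most $\ell_0R$. Hence $\|\x_{t+1}\|\le\|\x_t\|+R+1$, and throughout
the run
\begin{equation}\label{eq:crude}
\|\x_t\|\le3RT,\qquad |F_{t,i}|\le C_0(3RT+R)\le r_0 .
\end{equation}

\begin{lemma}\label{lem:front}
Let $\tau=\sum_{t<T}\eta_t$. Then $n_T\le L\,(2+T/k+8C_0k^2\tau)$.
\end{lemma}
\begin{proof}
Let $t_m$ be the first time at which $n_t>m$. Fix a positive multiple $m$ of $L$ with
$m+L<n_T$. We claim that
\begin{equation}\label{eq:cross}
t_{m+L}-t_m>k\qquad\text{or}\qquad
\sum_{t=t_m-1}^{t_{m+L}-2}\eta_t>\frac1{8C_0k^2}.
\end{equation}
There are at least $n_T/L-2$ such values of $m$, and their time intervals are
disjoint. So the claim proves the lemma.

Suppose that both alternatives fail. We show by induction on
$t=t_m-1,\dots,t_{m+L}-1$ that
\begin{equation}\label{eq:ind}
\lambda^jx_{t,m+j}\le4C_0k^2r_j\sum_{t'=t_m-1}^{t-1}\eta_{t'}
\qquad(1\le j\le L).
\end{equation}
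At $t=t_m-1$ both sides vanish. Assume~\eqref{eq:ind} up to time $t$. Its right-hand
side is at most $r_j/2$, and $\lambda^j\ge\frac12$. So $s_{m+j}\le x_{m+j}\le r_j$ at
all times up to $t$.

The blocks $m+1,\dots,m+L$ are unrevealed before round $t_m$. By (d), each valve among
them then reveals its coordinates in order, at most one per round. As $t<t_m+k$, its
last coordinate is still zero in round $t$, so (c) applies. The gate $m+L$ stays
unrevealed and exerts no force. Using~\eqref{eq:crude} for $j=0$, we conclude that
\begin{equation}\label{eq:forces}
|F_{t,m+j}|\le C_0k^2r_j\quad(0\le j<L),\qquad F_{t,m+j}=0\quad(j\ge L).
\end{equation}
Since $\lambda^jx_{t,m+j}$ is nonincreasing in $j$, equation~\eqref{eq:dyn} gives, for
all $j'\ge j$,
\[
\lambda^{j'}v_{t,m+j'}\le\lambda^jx_{t,m+j}+\eta_t(1+3C_0k^2)\,r_j .
\]
Lemma~\ref{lem:proj} now yields~\eqref{eq:ind} at time $t+1$.

In particular, \eqref{eq:forces} holds at $t=t_{m+L}-1$. Then $\bv_t$ vanishes beyond
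index $m+L$, and so does $\x_{t+1}$. This contradicts the definition of $t_{m+L}$, and
proves~\eqref{eq:cross}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:final}
\emph{Scaling.} Put $b=2\ell_0\epsilon/\ell$. Dilate all variables by $b$, and multiply
the objective by $\ell b^2/\ell_0$. The new problem is $\ell$-smooth and
$\ell/(\ell_0R^2)$-strongly concave in $\y$. It has dual diameter $2bR$ and initial gap
at most $8\ell_0\epsilon^2\Delta'/\ell$. It therefore satisfies Assumption~\ref{ass}
for
\[
R=\frac{\sqrt K}{4\ell_0},\qquad \Delta'=\frac{\ell\Delta}{8\ell_0\epsilon^2}.
\]
A descent scheme that reaches accuracy $\epsilon$ on the scaled problem corresponds to
one that reaches accuracy $\frac12$ on the unscaled problem, with stepsizes at most
$1/\ell_0$.

We may assume that $T\le\Delta'R^{3/2}$, since otherwise the theorem holds. Then
$L=O(\log(R\Delta'))$, and the hypotheses of the theorem give $\Delta'\ge50L$. It
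suffices to prove that
\begin{equation}\label{eq:goal}
T\ge c\,\Delta'(R/L)^{3/2}.
\end{equation}
If $R<768C_0L$, use the objective $-\zeta-\|\y\|^2/(2R^2)$ alone. The variable $\zeta$
must come within $\frac12$ of $\Delta'$, and it moves by at most $1$ per round. This
gives~\eqref{eq:goal}. Otherwise we use the full instance.

\emph{Growth against discovery.} Call round $t$ good if
$\|\nabla\Phi_{1/2\ell_0}(\x_t,\zeta_t)\|<1$. By Markov's inequality, the stepsizes of
the good rounds sum to at least $3\tau/4>0$. Since $\zeta_t\le\tau$,
Lemma~\ref{lem:stat} gives $\tau\ge\Delta'-\frac12$. In good rounds it also gives
$\rho_t\ge\frac12$, and hence $1+\eta_t\rho_t\ge e^{\eta_t/3}$.
By~\eqref{eq:mass} and~\eqref{eq:crude},
\[
R^{-1}e^{\tau/4}\le M(\x_T)\le\lambda^{-n_T}\cdot3RT\sqrt N .
\]
Take logarithms, and use $\lambda^{-1}\le e^{12/R}$, $\log(3R^2T\sqrt N)\le L$ and
Lemma~\ref{lem:front}. By the choice of $k$,
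\[
\frac\tau4\le L+\frac{12L}R\Big(2+\frac Tk+8C_0k^2\tau\Big)
\le L+2+\frac{12LT}{Rk}+\frac\tau8 .
\]
As $\tau\ge\Delta'-\frac12$ and $\Delta'\ge50L$, we obtain $12LT/(Rk)\ge\Delta'/16$.
Since $k\ge c\sqrt{R/L}$, this is~\eqref{eq:goal}. \qed

\end{document}
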